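# Secrecy Capacity of Semi-Blind RIS-Aided Massive MIMO: A Constant-Gap Formula for Long Coherence Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A reconfigurable intelligent surface (RIS) supports semi-blind channel estimation by following a random pattern whose seed it shares with the base station. We ask how much secrecy this seed gives to users who hold no key. Consider i.i.d. Rayleigh block fading with no channel state information, $K$ users, $N\ge\max\{K,2\}$ phase-shifting elements, $M\ge\min\{N+K,3K+1\}$ base-station antennas, and coherence time $T\ge N+K+(2K-1)\lceil N/(M-K)\rceil$. The eavesdropper has any fixed number of antennas, at least $N+K$. We prove that the weak-secrecy sum capacity is $\min\{R_0,NK\log P\}$ bits per block, up to a constant that depends only on the dimensions. Here $R_0$ is the seed entropy per block and $P\ge1$ is the transmit power. Thus each passive element protects one symbol per user per block. A semi-blind scheme with $K$ pilots attains this rate. In contrast, the secrecy rate stays bounded in $P$ if the pattern is purely on-off, or if public pilots alone determine the channel with mean square error $O(1/P)$.

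## I. Introduction

### A. Motivation

A reconfigurable intelligent surface (RIS) cannot process signals, so the base station (BS) must learn the reflected channels while the surface changes its configuration. Doing so with pilots alone is expensive. He *et al.* [1] proposed a semi-blind alternative. The RIS follows a random on-off pattern throughout the block, and the BS factorizes the received matrix into channels and data. A footnote in [1] explains how the BS knows the pattern: it shares a random seed with the RIS.

A shared seed is a cryptographic key, but this one is awkwardly placed. The users have the messages and no key. The RIS has the key but no transmitter, and the direct path bypasses it. An eavesdropper with many antennas who knew her own channel could simply null the surface. We ask what the seed is worth when she, like the BS, must learn her channel from what she receives.

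### B. Contributions

We use i.i.d. Rayleigh block fading, weak secrecy, and no channel state information (CSI) at any terminal. The eavesdropper has $M_e$ antennas. Put

$$J=\Big\lceil \frac{N}{M-K}\Big\rceil,\qquad T_\star=N+K+(2K-1)J. \tag{1}$$

**Assumption 1.** $N\ge\max\{K,2\}$, $M\ge\min\{N+K,3K+1\}$, and $T\ge T_\star$.

1. Under Assumption 1, a scheme with $K$ pilots achieves $\min\{R_0,NK\log P\}-O(1)$ secret bits per block, for every fixed $M_e$. Up to the constant, the seed is used as efficiently as a one-time pad held by the users.

2. If also $M_e\ge N+K$, no scheme does better by more than a constant. The converse allows cooperating users and arbitrary distributions of the inputs and of the pattern. It implies that purely on-off patterns have secrecy pre-log zero.

3. Under the same conditions, a scheme whose public pilots give channel estimation error $\eta$ has secrecy rate at most $NK\log(1+P\eta)+O(1)$. Accurate training therefore excludes a secrecy rate that grows with $P$.

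### C. Related Work

Pilot requirements for cascaded channels were studied in [2], and semi-blind receivers in [1], [3]. These works have no eavesdropper.

The closest capacity result is that of Liu *et al.* [4], for the block-fading MIMO wiretap channel with no CSI and no RIS. For long blocks, its secrecy pre-log vanishes once the eavesdropper has as many antennas as the transmitter. We show that a passive surface raises it to exactly $NK$ per block, under the conditions above.

The idea of defeating a large eavesdropping array by denying it CSI is not ours. Song [5] uses artificial noise from a massive array that knows the legitimate channels. Anti-eavesdropping channel estimation [6], [7] uses full-duplex radios. Luo *et al.* [8] use a privately updated RIS as multiplicative noise, with coefficients designed from the legitimate channels. Our setting has no active helper and no CSI. We know of no earlier determination of its secrecy pre-log or of its tradeoff with the seed rate.

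Several of our tools are borrowed. The subspace view of noncoherent channels is due to Zheng and Tse [9]. Bounding entropies through Jacobians follows Koliander *et al.* [10], and Cheng and Yu [11] counted the dimensions carried by RIS phases with known channels. The seed bound adapts Shannon's argument [12]. The binning code is that of Wyner [13] and Tekin and Yener [14].

### D. Organization and Notation

Sections II and III give the model and the problem. Section IV presents the scheme, Section V gives the upper bounds and the main result, and Section VI concludes. Proofs are in the appendices.

*Notation:* $A^*$ is the conjugate transpose, $\|A\|$ the operator norm, $\|A\|_F$ the Frobenius norm, $\odot$ the entrywise product, and $\jmath=\sqrt{-1}$. We write $\mathbb H$, $h$ and $\mathbb I$ for entropy, differential entropy and mutual information. Logarithms are binary. The letter $c$ denotes a positive constant that depends only on $(M,M_e,N,K,T)$ and may change between occurrences.

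## II. System Model

We add an eavesdropper to the model of [1]. In each block the users send the rows of $X\in\mathbb C^{K\times T}$. The RIS applies $S\in\mathbb C^{N\times T}$, with $|s_{nt}|\in\{0,1\}$. The BS and the eavesdropper receive

$$Y=G\big(S\odot (FX)\big)+HX+W,\qquad Z=G_e\big(S\odot (FX)\big)+H_eX+W_e. \tag{2}$$

The matrices $F,G,H,G_e,H_e$ have sizes $N\times K$, $M\times N$, $M\times K$, $M_e\times N$ and $M_e\times K$. All channel and noise entries are independent $\mathcal{CN}(0,1)$. They are redrawn in each block and are unknown to everyone. With

$$B=\begin{bmatrix}S\odot (FX)\\ X\end{bmatrix},\qquad A_e=[G_e,H_e],$$

we have $Y=[G,H]B+W$ and $Z=A_eB+W_e$.

## III. Problem Formulation

### A. Secrecy Capacity

A code spans $b$ blocks. Each user maps an independent uniform message and private randomness to its row of $X^b=(X_1,\dots,X_b)$. With $P_i=\mathbb E\|X_i\|_F^2$, the power constraint is $\frac1b\sum_iP_i\le KTP$, where $P\ge1$.

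The patterns $S^b$ are independent of the messages, the private randomness, the channels and the noise. They may have any joint law with $\mathbb H(S^b)\le bR_0$. The value $R_0=\infty$ removes this constraint. The BS decodes the message tuple $\mathsf m$ from $(Y^b,S^b)$. The eavesdropper knows the code and the law of $S^b$.

A sum rate $R$, in bits per block, is *achievable* if the error probability and $\mathbb I(\mathsf m;Z^b)/b$ tend to zero along a sequence of such codes. The supremum of achievable rates is $C_{\rm s}(P,R_0)$.

### B. Pilot-Only Estimation Error

Suppose each block has the form $X=[X_{\mathsf p},X_{\mathsf d}]$, where the $T_{\mathsf p}$ pilot columns are deterministic and public. Other matrices are partitioned likewise. The effective channel in slot $t$ is $A_t=H+G\,\mathrm{diag}(s_t)F$, where $s_t$ is column $t$ of $S$. For block $i$, define

$$\eta_i=\sum_{t>T_{\mathsf p}}\mathbb E\big\|A_t-\mathbb E[A_t\mid Y_{\mathsf p},S]\big\|_F^2. \tag{3}$$

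The *pilot-only error* of a code is the average of the $\eta_i$. For example, least-squares training with a fixed full-rank design gives error $O(1/P)$.

## IV. Secure Semi-Blind Transmission

### A. A Toy Example

The following noiseless example illustrates the mechanism. Take $K=1$, $N=2$, $M=3$ and $T=4$. The first slot carries the pilot $x_1=1$ with the RIS off. Then

$$Y=[H,\ G\,\mathrm{diag}(F)]\begin{bmatrix}\mathbf 1^{\mathsf T}\\ S\end{bmatrix}\mathrm{diag}(x_1,\dots,x_4).$$

Let $(1,a_2,a_3,a_4)$ span the kernel of the middle factor. The kernel of $Y$ reveals the ratios $a_t/x_t$. The BS knows $S$, so it recovers three data symbols.

The eavesdropper sees the same kernel. She knows that $a_2+a_3+a_4=-1$, which gives her one equation on the data. The phases move $a$ in the other two complex directions, and these mask $NK=2$ symbols.

### B. The Scheme

Let $K_0=\max\{K,2\}$. Split the elements into $J$ groups whose sizes $L_j$ differ by at most one. Under Assumption 1,

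$$K_0\le L_j\le M-K .$$

The upper bound follows from (1). The lower bound is clear for $J=1$. For $J\ge2$ we have $M-K\ge2K_0-1$, so $N\ge(J-1)(2K_0-1)+1\ge JK_0$.

The RIS is off during $K$ pilot slots. The groups are then switched on one at a time, group $j$ for $L_j+2K-1$ slots. This gives $T_{\mathsf d}=T_\star-K$ data slots. The users are silent in any remaining slots, which we discard. For an integer $1\le q\le\sqrt P$, they send

$$X=q\,[I_K,\ V].$$

The real and imaginary parts of the entries of $V\in\mathbb C^{K\times T_{\mathsf d}}$ are i.i.d. uniform on $[-\frac12,\frac12]$. Every symbol thus has power at most $P$.

Among the on-state entries of $S$, exactly $2NK$ are *free*. They are independent uniform $q$-th roots of unity, redrawn in each block. The other phases are public constants. The seed rate is $2NK\log q$.

### C. Dimension Count

The number $L_j+2K-1$ of slots meets two opposing requirements. It is large enough for a receiver that knows the phases to determine the data locally. It is small enough for unknown phases to explain every small change in the row space of the reflected signal.

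**Lemma 1.** *Let $L\ge K_0$ and $\tau=L+2K-1$. For almost every $F\in\mathbb C^{L\times K}$, $V\in\mathbb C^{K\times\tau}$ and unit-modulus $S\in\mathbb C^{L\times\tau}$, the matrix $C=S\odot(FV)$ has rank $L$ and the following hold.*

*(a) The only solutions $(\dot F,\Gamma,\Lambda)\in\mathbb C^{L\times K}\times\mathbb C^{K\times L}\times\mathbb C^{L\times L}$ of*

$$S\odot(\dot FV+F\Gamma C)=\Lambda C \tag{4}$$

*are the triples $(\Lambda F,0,\Lambda)$ with $\Lambda$ diagonal.*

*(b) Every complex $L\times\tau$ matrix equals $\Lambda C+S\odot(\dot FV)+\jmath\,\dot\Theta\odot C$ for some complex $\Lambda,\dot F$ and real $\dot\Theta$.*

An $m$-antenna receiver sees $q\Phi_m$ plus noise, where

$$\Phi_m=[H,\ G_1C_1+HV_1,\ \dots,\ G_JC_J+HV_J],\qquad C_j=S_j\odot(F_jV_j).$$

Here $G$ and $H$ have $m$ rows, and the subscript $j$ selects the elements and slots of group $j$. Put $\nu_m=m(N+K)+N(K-1)$.

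**Lemma 2.** *Let $M_e\ge M$, and regard the free phases as continuous variables. Their positions and the public phases can be chosen so that the largest real ranks of the following Jacobians obey these bounds.*

| | Map | Differentiated with respect to | Largest rank |
|---|---|---|---|
| (i) | $\Phi_M$ | channels | $\le2\nu_M$ |
| (ii) | $\Phi_M$ | channels, data | $\ge2(\nu_M+KT_{\mathsf d})$ |
| (iii) | $\Phi_{M_e}$ | channels, free phases | $\ge2(\nu_{M_e}+NK)$ |
| (iv) | $\Phi_{M_e}$ | channels, data, free phases | $\le2(\nu_{M_e}+KT_{\mathsf d})$ |

Both lemmas are proved in Appendix A. Appendix B converts the ranks into mutual informations and proves the following.

**Proposition 1.** *Under Assumption 1, for every $M_e$, $P\ge1$ and $R_0\in[0,\infty]$,*

$$C_{\rm s}(P,R_0)\ge\min\{R_0,\ NK\log P\}-c .$$

## V. Asymptotic Performance Analysis

### A. Upper Bounds

Let $d=\min\{T,N+K\}$. Up to noise, the eavesdropper learns a $d$-dimensional space that contains the rows of $X$. The channel law is insensitive to well-conditioned mixing of those rows. What remains hidden is therefore a $K$-plane in a $d$-dimensional space, which has $K(d-K)$ parameters. Appendix C makes this precise for all inputs, including those with widely different singular values.

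**Proposition 2.** *Let $M_e\ge N+K$, $N\ge K$ and $T\ge2K$. For every $M$, even if the users cooperate,*

$$C_{\rm s}(P,R_0)\le\min\{R_0,\ K(d-K)\log P\}+c .$$

**Proposition 3.** *Under the conditions of Proposition 2, any rate achieved by codes with pilot-only error at most $\eta$ satisfies*

$$R\le NK\log(1+P\eta)+c .$$

The attack behind Proposition 3 is simple. The eavesdropper fits a regularized least-squares equalizer to the pilots, which requires no knowledge of $S$.

### B. Main Result

Assumption 1 gives $d=N+K$, so Propositions 1 and 2 match.

**Theorem 1.** *Let Assumption 1 hold and let $M_e\ge N+K$. For all $P\ge1$ and $R_0\in[0,\infty]$,*

$$\big|\,C_{\rm s}(P,R_0)-\min\{R_0,\ NK\log P\}\,\big|\le c .$$

In this regime, more eavesdropping antennas do not lower the pre-log. More BS antennas or longer blocks do not raise it per block. By Proposition 3, a scheme within a constant of $NK\log P$ must keep its pilot-only error bounded away from zero as $P\to\infty$.

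The bounds also cover shorter blocks, with a gap. Let $M,M_e\ge N+K$, $N\ge K_0$, $T\ge4K+1$ and $R_0=\infty$. Apply Proposition 1 with only $\min\{N,T-3K+1\}$ elements in use. The pre-log per block then lies between $K\min\{N,T-3K+1\}$ and $K\min\{N,T-K\}$.

### C. Case Study

Take the dimensions used in [1], namely $N=128$, $K=20$ and $T=300$, and let $M_e\ge148$. For $M=256$, $128$ and $64$, formula (1) gives $T_\star=187$, $226$ and $265$. In all three cases the secrecy pre-log with unrestricted seed is exactly $2560$ per block, or about $8.5$ per slot.

The Bernoulli on-off pattern of [1] has entropy at most $NT$ bits per block, so its secrecy pre-log is zero. The same holds for any fixed finite set of reflection coefficients. In our scheme the phase resolution grows as $\frac12\log P$ bits.

## VI. Conclusions

Under Assumption 1 and for $M_e\ge N+K$, we determined the secrecy value of the RIS seed to within a constant. The seed acts as a one-time pad on up to $NK$ symbols per block. This benefit is lost if public pilots reveal the channel accurately.

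The constant depends on all dimensions, including $M_e$, and may be large. We do not give an efficient decoder. The exact pre-log for $T<T_\star$, and for smaller BS arrays, is not determined here.

## Appendix A: Proofs of Lemmas 1 and 2

### 1) Lemma 1(a) and the rank of $C$

The stated triples always solve (4). Both claims therefore say that a matrix polynomial in $(F,V,S)$ has its largest possible rank. A nonzero complex polynomial is nonzero almost everywhere, even when $S$ is restricted to unit-modulus entries. So one example with arbitrary complex $S$ suffices.

Let $F$ be a Vandermonde matrix with distinct nonzero nodes. Any $K$ of its rows $f_n^{\mathsf T}$ are independent. Define

$$\mathcal I=\Big\{a\in\mathbb C^L:\ \sum_n n^ia_n=0\ \text{ for }0\le i\le K-2\Big\}.$$

This space has dimension $L-K+1$. Every $K$-subset of $\{1,\dots,L\}$ is the exact support of one of its vectors.

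For $1\le t\le L+K-1$, let $E_t=\{t-K+1,\dots,t\}\cap\{1,\dots,L\}$. Choose $c_t\in\mathbb C^L$ with support exactly $E_t$, as follows.

- For $K\le t\le L$, take $c_t\in\mathcal I$. These $L-K+1$ vectors are independent, so they span $\mathcal I$.
- For $1\le t<K$, the sets $E_t$ and $E_{L+t}$ are disjoint and have $K$ elements together. Choose $c_t$ and $c_{L+t}$ with $c_t-c_{L+t}\in\mathcal I$.

The vectors $c_1,\dots,c_L$ form a triangular basis. In slot $t\le L+K-1$, set $v_t=\varepsilon e_1$ and $s_{nt}=c_{nt}/(\varepsilon f_{n1})$, so that column $t$ of $C$ is $c_t$. In the last $K$ slots, let $V$ be the identity and let $S$ be all ones. Then $C$ has rank $L$.

Consider a solution of (4). Row $n$ of $\Lambda$ annihilates every $c_t$ with $n\notin E_t$. Those with $t<n$ span $e_1,\dots,e_{n-1}$, and those with $t\ge n+K$ span $e_{n+1},\dots,e_L$. Hence $\Lambda$ is diagonal. After subtracting a stated solution, we may assume $\Lambda=0$.

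The last $K$ slots now give $\dot F=-F\Gamma F$. The other slots give

$$f_n^{\mathsf T}\Gamma(c_t-\varepsilon Fe_1)=0\qquad(n\in E_t). \tag{5}$$

Set $\varepsilon=0$ in (5). The slots $K\le t\le L$ show that $\Gamma$ vanishes on $\mathcal I$. For $t<K$ we then have $\Gamma c_t=\Gamma c_{L+t}$. This vector is annihilated by $K$ distinct rows of $F$, so it is zero. Thus $\Gamma=0$.

The linear system (5) remains injective for small $\varepsilon\ne0$. For such $\varepsilon$ we get $\Gamma=0$ and $\dot F=0$. ∎

### 2) Lemma 1(b)

Fix $F$ with nonzero rows, and treat each row $n$ separately. Divide entry $t$ by $c_{nt}$. The term in $\dot\Theta$ supplies arbitrary imaginary parts. The available real parts include the values, at the $\tau$ points $(s_t,v_t)$, of the functions

$$\psi_{\lambda,a}(s,v)=\mathrm{Re}\Big\{\sum_{l\ne n}\lambda_l\,s_l\bar s_n\frac{f_l^{\mathsf T}v}{f_n^{\mathsf T}v}+\frac{a^{\mathsf T}v}{f_n^{\mathsf T}v}\Big\},\qquad\lambda\in\mathbb C^{L-1},\ a\in\mathbb C^K .$$

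Suppose $\psi_{\lambda,a}\equiv0$. The Fourier coefficient of $s_l\bar s_n$ gives $\lambda_l=0$. The holomorphic function $a^{\mathsf T}v/f_n^{\mathsf T}v$ then has zero real part, so $a\in\jmath\mathbb Rf_n$.

These functions therefore form a real space of dimension $2(L-1)+2K-1$. This is at least $\tau$ because $L\ge2$. Hence evaluation at some $\tau$ points maps the space onto $\mathbb R^\tau$. The functions are real analytic on a connected domain, so the same holds for almost every choice of points. ∎

### 3) Lemma 2

An upper bound on a Jacobian rank at generic points holds everywhere, because the larger minors vanish identically.

(i) There are $m(N+K)+NK$ complex channel variables. The map is invariant under $(G,F)\mapsto(G\Lambda^{-1},\Lambda F)$ for invertible diagonal $\Lambda$. This removes $N$ dimensions.

(iv) Regard each $C_j$ as a free complex matrix, which can only raise the rank. Generically, the first $K+L_j$ columns of $[H,\ G_jC_j+HV_j]$ are independent and span the other $2K-1$. The complex rank is thus at most

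$$mK+\sum_j\big[mL_j+(K+L_j)(2K-1)\big]=\nu_m+KT_{\mathsf d}.$$

For (ii) and (iii), fix $(F,V,S)$ satisfying Lemma 1 in every group. Choose $G$ and $H$ so that every $[G_j,H]$ has full column rank. This is possible since $m\ge L_j+K$.

(ii) A kernel vector satisfies $\dot H=0$ and

$$\dot G_jC_j+G_j\dot C_j+H\dot V_j=0,\qquad \dot C_j=S_j\odot(\dot F_jV_j+F_j\dot V_j).$$

Applying a left inverse of $[G_j,H]$ gives $\dot C_j=\Lambda C_j$ and $\dot V_j=\Gamma C_j$ for some $\Lambda,\Gamma$. So (4) holds. By Lemma 1(a), $\Lambda$ is diagonal, $\dot V_j=0$ and $\dot F_j=\Lambda F_j$. Since $C_j$ has full row rank, $\dot G_j=-G_j\Lambda$.

The kernel thus has complex dimension $N$, which proves (ii). It also shows that the channel variables alone give real rank $2\nu_m$ at this point.

(iii) First let all on-state phases vary. By Lemma 1(b), the image of the differential contains

$$\big[\dot H,\ (\dot G_jC_j+G_j\dot C_j+\dot HV_j)_j\big]$$

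for arbitrary complex $\dot H,\dot G_j,\dot C_j$. The term $G_j\Lambda C_j$ is absorbed into $\dot G_jC_j$. Since $G_j$ and $C_j$ have rank $L_j$, this space has complex dimension

$$mK+\sum_jL_j(m+2K-1)=\nu_m+NK .$$

Hence, for $m=M_e$, some $2NK$ phase columns of the Jacobian raise the real rank from $2\nu_m$ to $2(\nu_m+NK)$. Declare these phases free, and fix the others at their current values. The chosen point remains available, so (ii) is preserved. ∎

## Appendix B: Proof of Proposition 1

### 1) From ranks to entropies

Floors act on each real coordinate. We use two standard facts. A nonnegative integer variable satisfies $\mathbb H(\ell)\le1+\mathbb E\ell$. An integer vector of fixed dimension and bounded mean norm has bounded entropy.

**Lemma 3.** *Let each coordinate of $(\xi,\zeta)$ be a real variable or an angle. Let $\phi(\xi,\zeta)$ be a real vector of polynomials in the real variables and in the sines and cosines of the angles. Let $r$ be the largest rank of $\partial\phi/\partial\xi$. The following hold with constants independent of $q\ge1$.*

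*(a) For every law of $(\xi,\zeta)$, with $c$ independent of that law,*
$$\mathbb H(\lfloor q\phi\rfloor\mid\zeta)\le r\log q+c+c\,\mathbb E\log(1+\|\phi\|).$$

*(b) Suppose the coordinates are independent, the angles are uniform, and each real variable is nondegenerate Gaussian or uniform on an interval. Then*
$$\mathbb H(\lfloor q\phi\rfloor\mid\zeta)\ge r\log q-c.$$

*Proof.* (a) We use the following covering bound [15, Ch. 5]. Within a ball of radius $\varrho\ge1$, a semialgebraic set of dimension at most $r$ meets at most $c(q\varrho)^r$ cubes of the grid of side $1/q$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials.

This applies to the image of $\phi(\cdot,\zeta)$, uniformly in $\zeta$. Describe first $\ell=\lceil\log(1+\|\phi\|)\rceil$, and then the cube within the ball of radius $2^\ell$.

(b) Choose $r$ coordinates $\phi'$ of $\phi$ and $r$ coordinates $\xi'$ of $\xi$ whose Jacobian determinant $\mathcal J$ is not identically zero. Let $\zeta'$ collect all other variables.

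Fix $\zeta'$ and substitute $w=e^{\jmath\theta}$ for each angle. By Bézout's theorem, every value of $\phi'$ has at most $c$ preimages with $\mathcal J\ne0$. The change-of-variables formula gives

$$h(\phi'\mid\zeta')\ge h(\xi')+\mathbb E\log|\mathcal J|-\log c .$$

Up to a factor of modulus one, $\mathcal J$ is a nonzero polynomial in independent variables $w$, each a real coordinate or an $e^{\jmath\theta}$. Each satisfies $\inf_{a\in\mathbb C}\mathbb E\log|w-a|>-\infty$. Factoring in one variable and inducting on the leading coefficient gives $\mathbb E\log|\mathcal J|>-\infty$. Finally,

$$\mathbb H(\lfloor q\phi\rfloor\mid\zeta)\ge\mathbb H(\lfloor q\phi'\rfloor\mid\zeta')\ge h(\phi'\mid\zeta')+r\log q .\qquad∎$$

### 2) Mutual informations

Extra antennas only help the eavesdropper, so assume $M_e\ge M$. Write $\mathbb H_q(\Phi\mid\zeta)=\mathbb H(\lfloor q\Phi\rfloor\mid\zeta)$.

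Let $Y=q\Phi+W$ with $W$ independent of $(\Phi,\zeta)$, and put $\Omega=\lfloor q\Phi\rfloor$. Then

$$h(Y\mid\zeta)=\mathbb H(\Omega\mid\zeta)-\mathbb H(\Omega\mid Y,\zeta)+h(Y\mid\Omega,\zeta).$$

Since $Y-\Omega$ has bounded second moment, $0\le\mathbb H(\Omega\mid Y,\zeta)\le c$ and $h(W)\le h(Y\mid\Omega,\zeta)\le c$. Hence

$$|h(Y\mid\zeta)-\mathbb H_q(\Phi\mid\zeta)|\le c. \tag{6}$$

Generate the free phases by rounding independent uniform angles $\theta$ down to multiples of $2\pi/q$. Let $\tilde\Phi_m$ be the signal with the unrounded angles. Then $\mathbb E\|q\Phi_m-q\tilde\Phi_m\|_F\le c$. So replacing $\Phi_m$ by $\tilde\Phi_m$ changes any $\mathbb H_q$ by at most $c$. Lemmas 2 and 3 now give

$$\begin{aligned}
\mathbb H_q(\Phi_M\mid V,S)&\le2\nu_M\log q+c,\\
\mathbb H_q(\Phi_M\mid S)\ge\mathbb H_q(\tilde\Phi_M\mid\theta)-c&\ge2(\nu_M+KT_{\mathsf d})\log q-c,\\
\mathbb H_q(\Phi_{M_e}\mid V)\ge\mathbb H_q(\tilde\Phi_{M_e}\mid V)-c&\ge2(\nu_{M_e}+NK)\log q-c,\\
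\mathbb H_q(\Phi_{M_e})&\le2(\nu_{M_e}+KT_{\mathsf d})\log q+c .
\end{aligned}$$

Put $I_Y=\mathbb I(V;Y\mid S)$ and $I_Z=\mathbb I(V;Z)$. By (6),

$$I_Y-I_Z\ge2NK\log q-c. \tag{7}$$

### 3) Coding

We show that $I_Y-I_Z$ is achievable when it is positive. Permuting the rows of $V$ has the same effect in law as permuting the pilot columns of the outputs. So the information $f(j)$ that $(Y,S)$ carries about $j$ rows of $V$, given the other rows, depends only on $j$.

Since the rows are independent, the chain rule shows that $f$ has nonincreasing increments. Thus $f(j)\ge jI_Y/K$. By the multiple-access coding theorem [16, Ch. 4], i.i.d. random codebooks with equal rates below $I_Y/K$ are decodable at the BS. The same argument applies to $Z$, with $I_Z/K$.

Give each user a random codebook of rate $I_Y/K-\epsilon$, divided into bins of rate $\max\{I_Z/K-\epsilon,0\}$. The message selects the bin, and private randomness selects a codeword uniformly within it. The BS decodes all codewords. Given the messages, the eavesdropper can decode the tuple $\mathsf w$ of within-bin indices. Conditionally on the random codebooks, Fano's inequality gives

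$$\mathbb I(\mathsf m;Z^b)=\mathbb I(\mathsf m,\mathsf w;Z^b)-\mathbb I(\mathsf w;Z^b\mid\mathsf m)\le bI_Z-b(I_Z-K\epsilon)+o(b).$$

Markov's inequality yields codebooks with small error and small leakage. Letting $\epsilon\to0$ proves achievability.

Finally, take $q=\lfloor\min\{\sqrt P,\,2^{R_0/(2NK)}\}\rfloor$ in (7). Both constraints hold, and the floor costs at most $2NK$ bits. ∎

## Appendix C: Proofs of Propositions 2 and 3

Fano's inequality, the secrecy condition and data processing give

$$bR\le\mathbb I(X^b;Y^b,S^b\mid Z^b)+o(b). \tag{8}$$

Define

$$\kappa=2\big(1+\sigma_{\min}(A_e)^{-1}\big)\big(1+\|A_e\|+\|W_e\|\big)^2 .$$

Since $M_e\ge N+K$, the Gaussian matrix $A_e$ has full column rank and $\mathbb E\log\kappa\le c$.

### 1) Quantizing the input

For a matrix $A$, put $\Sigma_A=I+A^*A$. For matrices with equally many columns, use the Thompson distance

$$\delta(A,A')=\min\{\ell\ge0:\ 2^{-\ell}\Sigma_{A'}\preceq\Sigma_A\preceq2^\ell\Sigma_{A'}\}.$$

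It satisfies the triangle inequality. By Cauchy–Schwarz,

$$A=QA'+\Delta\quad\Longrightarrow\quad\Sigma_A\preceq(1+\|Q\|^2+\|\Delta\|^2)\,\Sigma_{A'}. \tag{9}$$

Let $\mathcal N\subset\mathbb C^{K\times T}$ be a maximal set with pairwise distances greater than $1$. Then

$$\text{a $\delta$-ball of radius $\ell$ contains at most }(1+2\cdot4^\ell)^{T^2}\text{ points of }\mathcal N. \tag{10}$$

To see this, apply the congruence that sends the $\Sigma$ of the center to $I$. The images of the points have eigenvalues in $[2^{-\ell},2^\ell]$. Two images within operator distance $2^{-\ell}$ would have $\delta\le1$. A volume comparison among Hermitian matrices gives (10).

In particular, $\mathcal N$ is countable. Let $U=U(X)$ be its first point with $\delta(X,U)\le1$. Write $p_{X,S}$ for the law of $(Y,Z)$ given input $X$ and pattern $S$.

**Lemma 4.** *For all $X$ and $S$, the Kullback–Leibler divergence satisfies $D(p_{X,S}\,\|\,p_{U,S})\le c$.*

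*Proof.* We have $X=Q_0U+\Delta_0$, where $Q_0=X\Sigma_U^{-1}U^*$ and $\Delta_0=X\Sigma_U^{-1}$. Both have norm at most $\sqrt2$, because $X^*X\preceq2\Sigma_U$.

Let $a$ lie in the span of the right singular vectors of $U$ with singular values at least $6$. From $\Sigma_U\preceq2\Sigma_X$ we get $\|Xa\|+\|a\|\ge\|Ua\|/\sqrt2$. Therefore

$$\|Q_0Ua\|\ge\|Ua\|/\sqrt2-(1+\sqrt2)\|a\|\ge\|Ua\|/4 .$$

Let $\mathcal L$ be the corresponding left singular subspace. Define $Q$ to equal $Q_0$ on $\mathcal L$ and to map $\mathcal L^\perp$ isometrically onto $(Q_0\mathcal L)^\perp$. Its singular values lie in $[1/4,\sqrt2]$, and $\|(Q-Q_0)U\|\le6(1+\sqrt2)$. So $X=QU+\Delta$ with $\|\Delta\|\le16$.

Compare the law of $(G,G_e,FQ,HQ,H_eQ,Y,Z)$ under input $X$ with the law of $(G,G_e,F,H,H_e,Y,Z)$ under input $U$. The channel parts have bounded divergence, because $Q$ and $Q^{-1}$ are bounded.

Given the channels, the outputs are Gaussian with unit covariance. Their means differ by $G(S\odot(F\Delta))+H\Delta$ and by its analogue for $Z$. These differences have bounded mean square. The chain rule and data processing finish the proof. ∎

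Since $S^b$ is independent of $X^b$, Lemma 4 gives

$$\mathbb I(X^b;Y^b,Z^b,S^b\mid U^b)\le\sum_i\mathbb E\,D(p_{X_i,S_i}\|p_{U_i,S_i})\le cb .$$

The right side of (8) is at most this quantity plus $\mathbb H(U^b\mid Z^b)+o(b)$. Hence

$$bR\le\sum_i\mathbb H(U_i\mid Z_i)+cb+o(b). \tag{11}$$

### 2) Counting the inputs consistent with $Z$

**Lemma 5.** *Let $d\ge2K$, $\varrho\ge1$ and $X_0\in\mathbb C^{K\times d}$. The set $\{X:\|X-X_0\|\le\varrho\}$ is covered by $c\varrho^{2K(d-K)}$ $\delta$-balls of radius $1$, uniformly in $X_0$.*

*Proof.* It suffices to bound the size of a subset with pairwise distances greater than $1$. Let $R_X$ be $\Sigma_X^{1/2}$ with its eigenvalues capped at $\varrho$. To each point $X$ of the subset, attach

$$\mathcal E_X=\{X+\Gamma R_X:\ \|\Gamma\|\le1/8\}.$$

For $X'\in\mathcal E_X$ and any vector $a$, we have $\|(X'-X)a\|\le\|\Sigma_X^{1/2}a\|/8$. This gives $\delta(X,X')\le1/2$. So the sets $\mathcal E_X$ are disjoint. They lie within operator distance $2\varrho$ of $X_0$.

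Put $w(X')=\prod_{k\le K}\min\{\sigma_k(X'),\varrho\}^{2K}$, where $\sigma_k$ denotes the $k$-th singular value. The volume of $\mathcal E_X$ is a constant times $(\det R_X)^{2K}$. On $\mathcal E_X$ we have $\Sigma_{X'}\preceq\sqrt2\,\Sigma_X$, so $w\le c(\det R_X)^{2K}$. Thus $\int_{\mathcal E_X}1/w\ge1/c$. After rescaling by $\varrho$, the number of points is at most

$$c\,\varrho^{2Kd-2K^2}\int_{\|X-X_0/\varrho\|\le2}\ \prod_k\min\{\sigma_k(X),1\}^{-2K}\,dX .$$

It remains to bound this integral uniformly. After a unitary change on the left, the rows of $X_0/\varrho$ are orthogonal, with norms $\alpha_1\ge\dots\ge\alpha_K$. Suppose exactly $j$ of these norms are at least $3$.

By Weyl's inequality, the submatrix of the first $j$ rows of $X$ has singular values at least $\alpha_k/3$. Also, $\max\{\sigma_k(X),1\}$ is at most $2\alpha_k$ for $k\le j$ and at most $5$ for $k>j$.

Let $\beta_k$ be the distance of row $k$ of $X$ from the span of the earlier rows. The product of the singular values of the first $i$ rows is $\beta_1\cdots\beta_i$. Hence

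$$\prod_k\min\{\sigma_k(X),1\}=\frac{\prod_k\beta_k}{\prod_k\max\{\sigma_k(X),1\}}\ge6^{-K}\prod_{k>j}\beta_k .$$

Given the earlier rows, $\beta_k$ is the norm of a projection of row $k$ onto a space of complex dimension at least $d-K+1>K$. So $\beta_k^{-2K}$ has uniformly bounded integral over any ball of radius $2$. Integrating the rows from last to first completes the proof. ∎

**Lemma 6.** *For any estimator $\hat X=\hat X(Z)$ and any number $\omega\ge1$,*

$$\mathbb H(U\mid Z)\le K(d-K)\log\omega+c+c\,\mathbb E\log\big(1+\|X-\hat X\|^2/\omega\big).$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of the $d$ leading right singular vectors of $Z$. Since $A_eB$ has rank at most $d$, we have $\|Z\Pi\|\le\|W_e\|$. Hence $\|A_eB\Pi\|\le2\|W_e\|$ and $\|X\Pi\|\le\kappa$. Put

$$\tilde X=X(I-\Pi),\qquad\ell=\big\lceil\log(2+\kappa^2+\|X-\hat X\|^2/\omega)\big\rceil .$$

By (9), $\delta(X,\tilde X)\le\ell$.

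Given $(Z,\ell)$, the rows of $\tilde X$ lie in a known $d$-dimensional space. Moreover, $\tilde X$ is within operator distance $\sqrt{2^\ell\omega}$ of $\hat X(I-\Pi)$. Apply Lemma 5 in an orthonormal basis of that space. It follows that $U$ is within $\delta$-distance $\ell+2$ of one of $c(2^\ell\omega)^{K(d-K)}$ known matrices. By (10),

$$\mathbb H(U\mid Z,\ell)\le K(d-K)\log\omega+c(1+\mathbb E\ell).$$

Now add $\mathbb H(\ell)\le1+\mathbb E\ell$ and use $\mathbb E\log\kappa\le c$. ∎

### 3) Proof of Proposition 2

Apply Lemma 6 with $\hat X=0$ and $\omega=P$. Then (11) and the power constraint give $R\le K(d-K)\log P+c$.

For the seed bound, note that $Y^b$ is independent of $(X^b,Z^b)$ given $B^b$. So (8) gives

$$bR\le\mathbb H(S^b)+\sum_i\big[h(Y_i\mid Z_i)-h(Y_i\mid B_i)\big]+o(b).$$

In one block, $Z=A_eB+W_e$ and $B=A_e^\dagger Z-A_e^\dagger W_e$, where $A_e^\dagger$ is the pseudoinverse. By (9), the integer $\ell=\lceil\delta(B,Z)\rceil$ is at most $1+2\log\kappa$.

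Given $(B,Z)$, the rows of $Y$ are independent centered Gaussians with covariance $\Sigma_B\preceq2^\ell\Sigma_Z\preceq4^\ell\Sigma_B$. The Gaussian maximum-entropy bound yields

$$h(Y\mid Z)\le\mathbb H(\ell)+M\,\mathbb E\log\det(\pi e\,2^\ell\Sigma_Z)\le h(Y\mid B)+\mathbb H(\ell)+2MT\,\mathbb E\ell .$$

The last two terms are bounded, so $R\le R_0+c$. ∎

### 4) Proof of Proposition 3

Consider block $i$. Put

$$\Psi=(I+B_{\mathsf p}B_{\mathsf p}^*)^{-1},\qquad O_t=\begin{bmatrix}\mathrm{diag}(s_t)F\\ I_K\end{bmatrix},\qquad\gamma=\|\Psi^{1/2}B_{\mathsf d}\|_F .$$

Given $(Y_{\mathsf p},S,F)$, each row of $[G,H]$ has error covariance $\Psi$. Also $A_t=[G,H]O_t$. Revealing $F$ cannot increase the error (3), so

$$\eta_i\ge\sum_{t>T_{\mathsf p}}\mathbb E\|\Psi^{1/2}O_t\|_F^2 .$$

Column $t$ of $B$ is $O_tx_t$, and $X$ is independent of $(F,S)$. Hence $\mathbb E\gamma^2\le P_i\eta_i$.

The eavesdropper computes

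$$\hat X_{\mathsf d}=X_{\mathsf p}Z_{\mathsf p}^*\Psi_eZ_{\mathsf d},\qquad\Psi_e=(I+Z_{\mathsf p}Z_{\mathsf p}^*)^{-1}.$$

Let $\Xi$ consist of the last $K$ rows of $A_e^\dagger$, so that $X=\Xi(Z-W_e)$. Substitution gives

$$\hat X_{\mathsf d}-X_{\mathsf d}=\Xi\big[W_{e,\mathsf d}-(I+W_{e,\mathsf p}Z_{\mathsf p}^*)\Psi_eZ_{\mathsf d}\big]. \tag{12}$$

Write $B_{\mathsf d}=B_{\mathsf p}\Gamma+\Delta$, with $\Gamma=B_{\mathsf p}^*\Psi B_{\mathsf d}$ and $\Delta=\Psi B_{\mathsf d}$. Both have norm at most $\gamma$. Then

$$Z_{\mathsf d}=Z_{\mathsf p}\Gamma-W_{e,\mathsf p}\Gamma+A_e\Delta+W_{e,\mathsf d}.$$

The matrices $\Psi_e^{1/2}$ and $\Psi_e^{1/2}Z_{\mathsf p}$ are contractions. Therefore

$$\|\Psi_e^{1/2}Z_{\mathsf d}\|\le(1+\|A_e\|+\|W_e\|)(1+\gamma),$$

and (12) gives $\|\hat X_{\mathsf d}-X_{\mathsf d}\|\le\kappa(1+\gamma)$.

Apply Lemma 6 with $\hat X=[X_{\mathsf p},\hat X_{\mathsf d}]$ and $\omega=1+P\eta_i$. We have

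$$\log\big(1+\|X-\hat X\|^2/\omega\big)\le\log(1+2\kappa^2)+\log\big(1+(1+\gamma^2)/\omega\big)$$

and $\mathbb E(1+\gamma^2)/\omega\le1+P_i/P$. It follows that

$$\mathbb H(U_i\mid Z_i)\le NK\log(1+P\eta_i)+c(1+P_i/P).$$

Insert this into (11). Jensen's inequality and the power constraint complete the proof. ∎
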